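\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[shortlabels]{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\textsc{On Top-Strategy-Proof Rules with Fractional Endowments: Only Halves Work in Dispersed Markets}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the assignment problem in which $n$ agents with strict preferences start with fractional shares of $n$ objects. We ask for which endowments some probabilistic rule is SD-efficient, SD-individually rational, and SD-top-strategy-proof, the last meaning that no misreport raises an agent's probability of her top-ranked object. \citet{sreedurga2025} showed that Top Trading Cycles is the only such rule for deterministic endowments and left fractional endowments open. We show that such a rule exists whenever every share is $0$, $1/2$, or $1$, and that in dispersed markets it exists for no other endowment. A market is dispersed if each agent belongs to a group of seven, no two of whom share an object with each other or with a common third agent. The characterization applies, in particular, whenever six agents own whole objects, and whenever all positive shares are at least $\delta$ and $n>6/\delta^4$. It is unchanged if SD-efficiency is weakened to SD-pair-efficiency. Some condition on the market is needed, since we also show that the three properties are compatible for every endowment whose largest entry is at most $1+1/(2n)$ times its smallest.

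\vspace{4mm}
\noindent MSC2010 Subject Classification: 91B32, 91B68, 91B14
\end{abstract}

\section{Introduction}

\subsection{Problem Description and Related Literature}

Suppose that $n$ objects are to be reassigned among $n$ agents who rank them strictly and already hold rights to them. These rights may be fractional: a flat may have two owners, a machine may be shared by the hour, or a student may hold a lottery over rooms. The rights then form a bi-stochastic matrix, called the endowment, and a probabilistic rule turns the reported preferences into another such matrix. Lotteries are compared by first-order stochastic dominance (SD). One would like the rule to be efficient, to leave everyone at least as well off as at her endowment, and to give nobody a reason to lie.

When each agent owns a whole object, the Top Trading Cycles (TTC) rule of \citet{shapley1974} meets these requirements. \citet{ma1994} proves that no other deterministic rule does, and \citet{ekici2024} proves the same when efficiency is required only for trades between two agents. With fractional endowments the standard results are negative. \citet{athanassoglou2011} show that SD-efficiency, SD-individual rationality, and SD-strategy-proofness conflict when four agents own four objects equally. \citet{aziz2015} obtains a conflict with weak SD-strategy-proofness, using five agents who each own halves of two objects.

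\citet{sreedurga2025} propose to look for positive results by restricting the set of endowments, and they work with a minimal incentive requirement. A rule is SD-top-strategy-proof if no agent can increase the probability of her top-ranked object by misreporting. They show that, for deterministic endowments, TTC is the only probabilistic rule with this property that is SD-efficient and SD-individually rational. \citet{donthu2025} extend this theorem to smaller preference domains and to SD-pair-efficiency. They close by asking which fractional endowments escape the impossibility of \citet{athanassoglou2011}, and whether pair-efficiency makes an escape possible.

\subsection{Motivation and Contribution of the Paper}

We ask how far the set of endowments can be enlarged while keeping the three properties of \citet{sreedurga2025}. The earlier impossibility theorems do not settle this. As we shall see, the three properties are compatible at both of the endowments just described. We know of no earlier example of an endowment at which they conflict.

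Our main result, Theorem~\ref{thm:main}, locates the boundary in a broad class of markets. Call an endowment \emph{half-integral} if all its entries are $0$, $1/2$, or $1$. For every half-integral endowment, TTC run on half shares has the three properties. Conversely, if ownership is dispersed and the endowment is not half-integral, then no rule has them, even when efficiency is required only for pairs. Dispersion requires each agent to belong to a group of seven, no two of whom share an object with each other or with a common third agent.

The characterization applies to every market with at least six sole owners. It also applies to every sufficiently large market with a given bound on the number of owners per object and of objects per owner (Corollary~\ref{cor:classes}). Thus, in the presence of six sole owners, two agents may own two houses in the ratio $50:50$, but in no other proper ratio. It follows that the half-integral matrices form the largest class of endowments on which the properties are compatible and which is closed under the arrival of sole owners (Corollary~\ref{cor:max}). The negative part applies a fortiori to SD-strategy-proofness, so pair-efficiency offers no escape at these endowments.

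Dispersion cannot simply be dropped. Theorem~\ref{thm:near} shows that the three properties are compatible on an explicit neighborhood of equal division, whose size depends on $n$. We do not classify the endowments that are neither dispersed, nor half-integral, nor in this neighborhood.

The reason for the threshold is as follows. With half shares, an agent who spends her first half on some other object has only one half left, and she would have obtained at least one half of her top object by asking for it. With a share $p<1/2$ in the market, we construct a profile at which an agent can spend $p$ on another object and thereby free $p$ units on each of two trading routes to her top object. To make this work against every rule, we first show that seven suitably separated agents can be made to trade as a closed market, whatever the rest of the endowment is. We then show that the properties force enough trades in that market to make the misreport profitable.

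\subsection{Other Related Literature}

The rules that we use come from the literature, and our positive contribution concerns their incentives. The rule of Section~\ref{sec:rule} is the generalized TTC rule for agents who own several objects \citep{fujita2015,altuntas2023}, applied to halves with a fixed tie-breaking order. \citet{altuntas2022} also trade probability shares along cycles. The rule in Theorem~\ref{thm:near} belongs to the balanced trading algorithms of \citet{yu2020}, which are efficient and individually rational. At equal division it is the Probabilistic Serial rule of \citet{bogomolnaia2001}, which is known to be strategy-proof for lexicographic preferences \citep{schulman2012}. Our comparison of exhaustion times adapts the proof of weak strategy-proofness in \citet{bogomolnaia2001}.

The closed market in our impossibility proof is a divisible version of the multi-unit market of \citet{biro2022}. They show that efficiency, individual rationality, and full strategy-proofness conflict there for general capacities. We need a conflict with top-strategy-proofness and pair-efficiency. Our Claim~\ref{cl:cycle} carries over to unequal capacities the idea of forcing a top cycle by changing preferences one at a time, as in \citet{ma1994}, \citet{ekici2024}, and \citet{sreedurga2025}.

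Section~\ref{sec:prelim} sets up the model, Section~\ref{sec:rule} describes TTC on half shares, and Section~\ref{sec:results} contains the results and their proofs.

\section{Preliminaries}\label{sec:prelim}

There is a set $N=\{1,\ldots,n\}$ of agents and a set $X$ of $n$ objects. A preference $P_i$ is a strict linear order on $X$, and $xP_iy$ means that agent $i$ ranks $x$ strictly above $y$. Her top-ranked object is $P_i(1)$, and $U(x,P_i)=\{x\}\cup\{y\mid yP_ix\}$ is the upper contour set of $x$. The set of all preferences is $\mathcal P$, and a profile is an element $P_N$ of $\mathcal P^n$.

\subsection{Probabilistic assignments and their properties}

An \textbf{assignment} is a nonnegative matrix $A=(A_{ix})_{i\in N,x\in X}$ whose rows and columns sum to one. For $S\subseteq X$, put $A_{iS}=\sum_{x\in S}A_{ix}$. We write $A_{i\bullet}\succeq_{P_i}A'_{i\bullet}$ if $A_{iS}\ge A'_{iS}$ for every upper contour set $S$ of $P_i$. The \textbf{endowment} $E$ is a fixed, commonly known assignment. A \textbf{rule} $\varphi$ selects an assignment $\varphi(P_N)$ at every profile, and it may be designed for the particular $E$.

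\begin{definition}[SD-efficiency and SD-pair-efficiency]
An assignment $A'$ dominates $A$ at $P_N$ if $A'\ne A$ and $A'_{i\bullet}\succeq_{P_i}A_{i\bullet}$ for all $i$. A rule is \textbf{SD-efficient} if its outcome is never dominated. It is \textbf{SD-pair-efficient} if its outcome is never dominated by an assignment that differs from it in only two rows.
\end{definition}

\begin{definition}[SD-individual rationality]
A rule $\varphi$ is \textbf{SD-individually rational} if $\varphi_{i\bullet}(P_N)\succeq_{P_i}E_{i\bullet}$ for all $i$ and $P_N$.
\end{definition}

\begin{definition}[SD-top-strategy-proofness]
A rule $\varphi$ is \textbf{SD-top-strategy-proof} if, for all $i$, $P_N$, and $P_i'$,
\[
\varphi_{iP_i(1)}(P_N)\ge\varphi_{iP_i(1)}(P_i',P_{-i}).
\]
\end{definition}

SD-strategy-proofness requires this inequality for every upper contour set of $P_i$, and so it is stronger. We call $E$ \textbf{admissible} if some rule is SD-efficient, SD-individually rational, and SD-top-strategy-proof for $E$.

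We need two standard facts about efficiency; see \citet[Lemma 3]{bogomolnaia2001}.

\begin{lemma}\label{lem:eff}
Let $A$ be an assignment and $P_N$ a profile.
\begin{enumerate}[(a)]
\item If $A_{ix}>0$, $A_{jy}>0$, $yP_ix$, and $xP_jy$, then $A$ is dominated by an assignment that differs from it only in rows $i$ and $j$.
\item Suppose that $\tau:X\to\mathbb R$ satisfies $\tau(x)<\tau(y)$ whenever $A_{iy}>0$ and $xP_iy$ for some $i$. Then $A$ is not dominated.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $i$ and $j$ swap a small amount of $x$ and $y$. For (b), take an assignment $A'\neq A$. Among the objects whose columns differ in $A$ and $A'$, let $y$ minimize $\tau$. Some agent $i$ has $A'_{iy}<A_{iy}$. Every object that she prefers to $y$ has a smaller value of $\tau$, so its column is unchanged. Hence $A'$ gives her less of $U(y,P_i)$, and $A'$ does not dominate $A$.
\end{proof}

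\subsection{Ownership structures}

Agent $i$ is an owner of $x$ if $E_{ix}>0$, and a \textbf{sole owner} if $E_{ix}=1$. Let $H(i)$ be the set of objects of which $i$ is an owner. Her set of \textbf{partners} is
\[
C(i)=\{j\in N\mid H(i)\cap H(j)\ne\emptyset\},
\]
which includes $i$ herself. Two agents $i$ and $j$ are \textbf{remote} if $C(i)\cap C(j)=\emptyset$. The \textbf{communities} of $E$ are the connected components of the graph that joins partners. Agents in different communities are remote.

\begin{definition}
The endowment $E$ is \textbf{half-integral} if all its entries belong to $\{0,1/2,1\}$. It is \textbf{dispersed} if every agent belongs to a set of seven pairwise remote agents.
\end{definition}

\section{The Half-Share Top Trading Cycles Rule}\label{sec:rule}

Let $E$ be half-integral. Cut every object into two halves and give agent $i$ exactly $2E_{ix}$ halves of $x$, so that each agent starts with two halves. All halves are initially \emph{untraded}. An object is \emph{present} if it has an untraded half, and an agent is present if she owns an untraded half. At a profile $P_N$, the rule proceeds as follows.

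\begin{enumerate}
\item Round 1: Each present agent points to her most preferred present object. Each present object points to the agent of smallest index who owns an untraded half of it. The resulting graph has a cycle. Choose one and \emph{clear} it: each agent on the cycle gives up a half of the object pointing to her, and receives the half given up of the object to which she points. These halves are now traded and never move again.
\item Later rounds: Repeat with the agents and objects that are still present, until all halves are traded.
\end{enumerate}

Each agent receives as many halves as she gives up, so the outcome is an assignment.

\begin{lemma}\label{lem:order}
The outcome does not depend on which cycle is chosen in each round.
\end{lemma}

\begin{proof}
Every node has one outgoing edge, so two distinct cycles are disjoint. Clearing one of them removes only halves of objects on it, owned by agents on it. The other cycle therefore remains a cycle, and clearing the two in either order leads to the same state. Induction on the number of untraded halves now shows that all continuations from a given state have the same outcome.
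\end{proof}

If $E$ is deterministic, a cycle that has been cleared once can be cleared again at once, and the rule is TTC. For that case the following is known. Our proofs do not use it.

\begin{theorem*}[\citealp{sreedurga2025,donthu2025}]
If $E$ is a permutation matrix, then TTC is the unique SD-efficient, SD-individually rational, and SD-top-strategy-proof rule.
\end{theorem*}

\section{Results}\label{sec:results}

\subsection{The characterization}

\begin{theorem}\label{thm:main}
Suppose that the endowment $E$ is dispersed. Then the following are equivalent.
\begin{enumerate}[(i)]
\item Some rule is SD-efficient, SD-individually rational, and SD-top-strategy-proof.
\item Some rule is SD-pair-efficient, SD-individually rational, and SD-top-strategy-proof.
\item $E$ is half-integral.
\end{enumerate}
Moreover, the half-share TTC rule has the properties in (i) for every half-integral endowment, dispersed or not.
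\end{theorem}

\begin{proof}
Clearly (i) implies (ii). We prove the last sentence, which shows that (iii) implies (i), and then we show that (ii) implies (iii).

\medskip
\noindent\textbf{The half-share rule has the three properties.}
Whenever an agent trades, the object she gives up is present and the object she receives is her best present object. Each of her two halves is thus replaced by a weakly better one, which gives SD-individual rationality.

Let $\tau(x)$ be the round in which the last half of $x$ is traded. If an agent receives $y$ and prefers $x$, then $x$ is no longer present in that round, so $\tau(x)<\tau(y)$. Lemma~\ref{lem:eff}(b) gives SD-efficiency.

For the incentive property, fix $i$ and $P_{-i}$, and let $a=P_i(1)$. As in the usual argument for TTC \citep{roth1982}, we use Lemma~\ref{lem:order} to postpone the trades of $i$. First clear cycles that avoid $i$ for as long as there are any. This can be done without knowing her report. In the resulting state every cycle passes through $i$, so she next receives a half of whichever present object she points to.

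If $a$ is no longer present, she gets none of it under any report. Suppose that $a$ is present. Then truth-telling gives her at least $1/2$ of $a$. A report under which she now points to another object gives her at most $1/2$ of $a$. A report under which she points to $a$ leads to the same cycle as the truth. After that cycle, again clear cycles that avoid $i$ for as long as possible, independently of her report. If $a$ is then still present, truth-telling gives her all of $a$. Otherwise both reports give her exactly $1/2$ of $a$. In no case does the misreport give her more of $a$.

\medskip
\noindent\textbf{(ii) implies (iii).}
Suppose that $\varphi$ has the properties in (ii) and that $E$ is not half-integral. A row with an entry in $(1/2,1)$ also has an entry in $(0,1/2)$. So some agent owns a share $p\in(0,1/2)$ of some object. Call them agent $7$ and object $x_7$. By dispersion, we may label the agents so that the members of $G=\{1,\ldots,7\}$ are pairwise remote.

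For $i\le6$, put $B_i=H(i)$ and choose $x_i\in B_i$. Put $B_7=\{x_7\}$. The sets $B_1,\ldots,B_7$ are pairwise disjoint. Define
\[
Z=X\setminus(B_1\cup\cdots\cup B_7),\qquad q_i=E_{iB_i}\quad(i\in G),
\]
so that $q_1=\cdots=q_6=1$ and $q_7=p$. Let $D_i$ be the set of agents other than $i$ who own a positive share of some object in $B_i$. Since $D_i\subseteq C(i)$, remoteness implies that $D_1,\ldots,D_7$ and $G$ are pairwise disjoint. Hence the endowment of agent $i\in G$, and that of each agent in $D_i$, lies in $Z\cup B_i$. The endowment of every other agent lies in $Z$.

A \emph{list} for $i\in G$ is a nonempty sequence of distinct members of $G\setminus\{i\}$. Agent $7$ always has the list $(1)$. To a profile $L$ of lists we associate the following preferences, written from best to worst. Objects within a set, and the objects covered by the final dots, are ranked in a fixed order.
\[
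\begin{array}{ll}
i\le6\text{ with list }(j_1,\ldots,j_r): & x_{j_1},\ldots,x_{j_r},\ x_i,\ B_i\setminus\{x_i\},\ \ldots\\[2pt]
\text{agent }7: & Z,\ x_1,\ x_7,\ \ldots\\[2pt]
h\in D_i: & Z,\ B_i\setminus\{x_i\},\ x_i,\ \ldots\\[2pt]
\text{every other agent}: & Z,\ \ldots
\end{array}
\]
For $i,j\in G$, let $y_{ij}=y_{ij}(L)$ be the share of $x_j$ that $\varphi$ gives to $i$ at this profile. We refer to $x_j$ as \emph{good $j$}, and say that $i$ \emph{holds} good $j$ if $y_{ij}>0$. The first claim shows that $G$ trades as a closed market in which agent $i$ owns $q_i$ units of good $i$.

\begin{claim}\label{cl:closed}
At every profile of lists, the following hold.
\begin{enumerate}[(a)]
\item Agent $i\in G$ holds only good $i$ and goods on her list.
\item Row $i$ and column $i$ of the matrix $y$ both sum to $q_i$.
\item There are no two agents in $G$ each of whom holds a good and prefers a good held by the other, with the same two goods in both comparisons.
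\item An agent $i\le6$ cannot obtain more of the first good on her list by changing her list. In particular, two lists with the same first good give her the same amount of it.
\end{enumerate}
\end{claim}

\begin{proof}
Part (c) says that the swap in Lemma~\ref{lem:eff}(a) is unavailable, which follows from SD-pair-efficiency. Part (d) follows from SD-top-strategy-proofness.

Let $A$ be the outcome of $\varphi$. Every agent who owns a share of $Z$ ranks $Z$ at the top. Individual rationality therefore gives $A_{hZ}\ge E_{hZ}$ for all $h\in N$. Both sides sum to $|Z|$, so $A_{hZ}=E_{hZ}$ for all $h$.

For each agent, the objects displayed before the final dots form an upper contour set that contains her whole endowment. She therefore receives nothing outside this set. This proves (a). It also shows that each $h\in D_i$ has $A_{hB_i}=E_{hB_i}$, and that agents outside $G\cup D_i$ receive nothing from $B_i$. Thus $G$ receives a total of $q_i$ from $B_i$. Counting what $G$ receives from $B_i$, and what $i$ receives outside $Z$, we get
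\begin{equation}\label{eq:balance}
A_{iB_i}+\sum_{j\in G\setminus\{i\}}y_{ji}=q_i=A_{iB_i}+\sum_{j\in G\setminus\{i\}}y_{ij}.
\end{equation}
It remains to show that $A_{iB_i}=y_{ii}$. This is immediate for $i=7$. Suppose that some $i\le6$ receives a positive share of an object $w\in B_i\setminus\{x_i\}$. By \eqref{eq:balance}, $\sum_{j\in G}y_{ji}<1$, so some $h\in D_i$ receives a positive share of $x_i$. But $h$ prefers $w$ to $x_i$, and $i$ prefers $x_i$ to $w$. By Lemma~\ref{lem:eff}(a), this contradicts SD-pair-efficiency.
\end{proof}

In the rest of the proof, (a)--(d) refer to Claim~\ref{cl:closed}. We next show that a top cycle through agent $7$ must be traded up to her capacity.

\begin{claim}\label{cl:cycle}
Let $i_1=1,i_2,\ldots,i_r=7$ be distinct members of $G$, and put $i_{r+1}=1$. Suppose that the list of $i_s$ begins with $i_{s+1}$ for every $s\le r$. Then $y_{i_si_{s+1}}\ge p$ for every $s\le r$, whatever the lists of the other agents.
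\end{claim}

\begin{proof}
Call an agent on the cycle \emph{short} if her list has one entry, and \emph{long} otherwise. If a short agent's predecessor on the cycle receives at least $p$ of her good, then by (a) and (b) she receives at least $p$ of her successor's good. It therefore suffices to prove the inequality for all long agents, or for agent $1$ if there is no long agent. We use induction on the number of long agents.

Suppose that all agents on the cycle are short and that $t=y_{1i_2}<p$. Change the list of agent $1$ to $(i_2,\ldots,i_r)$, and let $y$ now denote the new outcome. By (d), she still receives $t$ of good $i_2$. The agents on the cycle list only goods on the cycle, so by (a) and (b) they receive the whole supply of these goods.

We show that for $s=2,\ldots,r$,
\begin{equation}\label{eq:chain}
y_{i_si_s}=q_{i_s}-t>0\quad\text{and}\quad y_{i_si_{s+1}}=t,
\end{equation}
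and that $y_{1i_s}=0$ for $s\ge3$. On the cycle, only agent $1$ lists good $i_2$, so (b) gives \eqref{eq:chain} for $s=2$. Let $s\ge3$ and assume \eqref{eq:chain} for $s-1$. Agent $i_{s-1}$ holds her own good and prefers good $i_s$, while agent $1$ prefers good $i_{s-1}$ to good $i_s$. So $y_{1i_s}=0$ by (c). The only other agent on the cycle who lists good $i_s$ is $i_{s-1}$, and she receives $t$ of it. Hence (b) gives \eqref{eq:chain} for $s$.

It follows that $y_{11}=1-t>0$ and $y_{77}=p-t>0$. Agents $1$ and $7$ list each other's goods, which contradicts (c). Thus $t\ge p$.

For the induction step, take a long agent, who is necessarily not agent $7$. If she shortens her list to its first entry, she receives at least $p$ of that good by the induction hypothesis. By (d), she receives the same amount with her original list.
\end{proof}

Now consider the following two profiles of lists, which differ only for agent~$1$.
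\[
\begin{array}{c|ccccccc}
 & 1&2&3&4&5&6&7\\ \hline
L & (2)&(7,3,4)&(5,1)&(6,1)&(6,3)&(7,4)&(1)\\
L'& (5,2,3,4)&(7,3,4)&(5,1)&(6,1)&(6,3)&(7,4)&(1)
\end{array}
\]
Put $\theta=0$ when agent $1$ has her list from $L$, and $\theta=p$ when she has her list from $L'$.

\begin{claim}\label{cl:pairs}
At both $L$ and $L'$, we have $y_{15}=\theta$ and $y_{53}=y_{64}=1-\theta$.
\end{claim}

\begin{proof}
Allow each of agents $3$ and $4$ to use either her full list in the table or its first entry alone. Apply Claim~\ref{cl:cycle} to the cycle $(1,2,7)$ if $\theta=0$, and to the cycle $(1,5,6,7)$ if $\theta=p$. The whole supply $p$ of good $7$ goes to agent $2$ in the first case and to agent $6$ in the second. Hence, whichever lists agents $3$ and $4$ use,
\begin{equation}\label{eq:theta}
y_{67}=\theta,\qquad y_{56}\ge\theta,\qquad y_{15}\ge\theta.
\end{equation}

Fix either list for agent $3$, and let agent $4$ use the list $(6)$. Agent $4$ receives a total of $1$ from goods $4$ and $6$, and agent $6$ receives a total of $1-\theta$ from them. Only $\theta$ of these two goods is left, and by \eqref{eq:theta} it consists of the share of good $6$ received by agent $5$. So $y_{46}+y_{66}=1-\theta$. If $y_{66}>0$, then $y_{44}=1-y_{46}>0$, and agents $4$ and $6$ contradict (c). Therefore $y_{46}=1-\theta$.

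By (d), $y_{46}=1-\theta$ also when agent $4$ uses her full list. At that profile, column $6$ and \eqref{eq:theta} give $y_{56}=\theta$ and $y_{66}=0$. Row $6$ then gives $y_{64}=1-\theta$. These conclusions hold for both lists of agent $3$.

Keep the full list for agent $4$, and let agent $3$ use the list $(5)$. Agent $3$ receives a total of $1$ from goods $3$ and $5$. Since $y_{56}=\theta$, agent $5$ receives a total of $1-\theta$ from them. By \eqref{eq:theta}, the remaining $\theta$ is the share of good $5$ received by agent $1$. So $y_{35}+y_{55}=1-\theta$. If $y_{55}>0$, then $y_{33}=1-y_{35}>0$, contradicting (c). Therefore $y_{35}=1-\theta$.

By (d), this remains true when agent $3$ uses her full list. Column $5$ and \eqref{eq:theta} then give $y_{15}=\theta$ and $y_{55}=0$, and row $5$ gives $y_{53}=1-\theta$.
\end{proof}

We can now compare the two profiles. At $L$, Claim~\ref{cl:pairs} says that goods $3$ and $4$ go entirely to agents $5$ and $6$. Agent $2$ receives at most $p$ of good $7$, so she keeps at least $1-p$ of her own good. Hence
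\begin{equation}\label{eq:truth}
y_{12}(L)\le p.
\end{equation}

At $L'$, put $t=y_{12}$ and suppose that $t\le p$. Only agent $1$ lists good $2$, so $y_{22}=1-t>0$. Agent $2$ prefers goods $3$ and $4$ to good $2$, while agent $1$ prefers good $2$ to both of them. By (c), $y_{13}=y_{14}=0$. Since $y_{15}=p$, row $1$ gives
\[
y_{11}=1-p-t\ge1-2p>0.
\]
Agent $1$ thus holds her own good. She lists goods $3$ and $4$, and agents $3$ and $4$ list good $1$. By (c), $y_{33}=y_{44}=0$. Good $3$ is listed only by agents $1$, $2$, and $5$, so $y_{23}=1-y_{53}=p$. Good $4$ is listed only by agents $1$, $2$, and $6$, so $y_{24}=1-y_{64}=p$. But then $t=1-y_{22}\ge2p$, contradicting $t\le p$.

Therefore $y_{12}(L')>p$. By \eqref{eq:truth}, agent $1$ obtains more of her top-ranked object at $L$ by reporting her list from $L'$. This contradicts (d) and completes the proof.
\end{proof}

\begin{remark}
The impossibility proof uses dispersion only for one agent who owns a share in $(0,1/2)$. It is enough that this agent belongs to a set of seven pairwise remote agents.
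\end{remark}

\begin{remark}
The incentive argument for the half-share rule applies equally to an agent's best object among those that she can obtain with positive probability under some report. The rule therefore gives her a reason to be truthful even when her top-ranked object is out of reach. One cannot ask for weak SD-strategy-proofness at all half-integral endowments, because the counterexample of \citet{aziz2015} is half-integral.
\end{remark}

\subsection{Consequences for sets of endowments}

\begin{corollary}\label{cor:classes}
Statements (i)--(iii) of Theorem~\ref{thm:main} are equivalent under each of the following conditions.
\begin{enumerate}[(a)]
\item $E$ has at least seven communities.
\item At least six agents are sole owners.
\item Each agent owns shares of at most $d$ objects, each object has at most $d$ owners, and $n>6d^4$.
\item Every positive entry of $E$ is at least $\delta>0$, and $n>6/\delta^4$.
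\end{enumerate}
\end{corollary}

\begin{proof}
Under (a), any agent together with members of six other communities forms a pairwise remote set. A sole owner forms a community by herself, so (b) implies (a) unless $n=6$. In that case $E$ is deterministic and all three statements hold. Under (c), $|C(i)|\le d^2$, so at most $d^4$ agents, including $i$, fail to be remote from $i$. Starting with any agent, we can thus choose seven pairwise remote agents one at a time. Finally, (d) implies (c) with $d=\lfloor1/\delta\rfloor$.
\end{proof}

Write $E\oplus I_m$ for the endowment obtained from $E$ by adding $m$ new agents, each the sole owner of a new object. The next statement makes no assumption on $E$.

\begin{corollary}\label{cor:max}
For every endowment $E$, the endowment $E\oplus I_6$ is admissible if and only if $E$ is half-integral. Consequently, the half-integral matrices form the largest class of admissible endowments, of arbitrary orders, that is closed under adding a sole owner.
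\end{corollary}

\begin{proof}
The first statement is Corollary~\ref{cor:classes}(b). The half-integral matrices are admissible and closed under adding a sole owner. Any class with these two properties contains $E\oplus I_6$ whenever it contains $E$, so all its members are half-integral.
\end{proof}

The impossibility does not depend on exact zeros in the endowment.

\begin{corollary}\label{cor:open}
Let $n\ge8$. Every neighborhood of a deterministic endowment contains a nonempty set of endowments, open relative to the bi-stochastic matrices, for which no rule is SD-pair-efficient, SD-individually rational, and SD-top-strategy-proof.
\end{corollary}

\begin{proof}
The set of endowments for which such a rule exists is closed. Indeed, let $E^m\to E$, and let $\varphi^m$ be such a rule for $E^m$. There are finitely many profiles, so we may assume that $\varphi^m$ converges to a rule $\varphi$. Individual rationality and top-strategy-proofness are weak linear inequalities and pass to the limit. Suppose that $A=\varphi(P_N)$ is dominated by an assignment $A'$ that differs from it in two rows. For large $m$, the matrix $\varphi^m(P_N)+(A'-A)/2$ is an assignment. It dominates $\varphi^m(P_N)$ and differs from it in two rows, a contradiction.

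Now start from a deterministic endowment and let two agents exchange a small share $p\in(0,1/2)$ of their objects. The result is not half-integral and has $n-1\ge7$ communities. By Corollary~\ref{cor:classes}(a) it lies outside the closed set, and hence so does a neighborhood of it.
\end{proof}

\subsection{Endowments close to equal division}

When everyone owns nearly the same share of everything, the conclusion of Theorem~\ref{thm:main} fails. For $n\ge3$, none of the endowments in the next theorem is half-integral.

\begin{theorem}\label{thm:near}
If $\max_{i,x}E_{ix}\le\bigl(1+\frac1{2n}\bigr)\min_{i,x}E_{ix}$, then $E$ is admissible.
\end{theorem}

\begin{proof}
Put $v=n\min_{i,x}E_{ix}>0$ and $\rho=\max_{i,x}E_{ix}/\min_{i,x}E_{ix}$. We use an eating procedure. At each time, agent $j$ eats her best unexhausted object $o_j$ at speed $s_j$, where
\[
s_i=\sum_{j\in N}E_{io_j}s_j\quad(i\in N),\qquad\sum_{j\in N}s_j=n.
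\]
The matrix $(E_{io_j})_{i,j}$ is positive and its columns sum to one. By the Perron--Frobenius theorem, these equations have a unique solution, which is positive. The equations then give $v\le s_i\le\rho v$. Speeds are recomputed whenever an object is exhausted, and the procedure ends at time $1$.

Let $z_x(t)$ be the amount of $x$ eaten by time $t$. Integrating the equations shows that agent $i$ has eaten a total of $\sum_xE_{ix}z_x(t)$ by time $t$. She thus eats one unit in all, and the outcome is an assignment. When the last object in one of her upper contour sets $S$ is exhausted, she has eaten only from $S$, and she has eaten at least $E_{iS}$. This gives SD-individual rationality. Lemma~\ref{lem:eff}(b), with $\tau(x)$ the exhaustion time of $x$, gives SD-efficiency.

Fix a profile $P_N$, an agent $i$ with top-ranked object $a$, and a report $P_i'$. If $P'_i(1)=a$, the two runs coincide until $a$ is exhausted, and she obtains the same share of $a$. Assume that $P'_i(1)\ne a$. Let $\tau$ and $\tau'$ be the exhaustion times in the truthful run and in the second run, and put $T=\tau(a)$. Let $\alpha$ and $\alpha'$ be her shares of $a$ in the two runs. Then $\alpha\ge vT$.

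\begin{claim}\label{cl:times}
We have $\tau'(x)\le\rho\tau(x)$ whenever $\tau(x)<T$. Moreover, if $\alpha'>\alpha$, then $\tau'(a)<\rho T$.
\end{claim}

\begin{proof}
We proceed in increasing order of $\tau$. Take $x$ with $\tau(x)\le T$, and assume the first assertion for all objects exhausted strictly earlier. Let $J$ be the set of agents other than $i$ who eat a positive amount of $x$ in the truthful run, and let $\sigma_j<\tau(x)$ be the time at which $j\in J$ starts to do so. All objects that $j$ prefers to $x$ are exhausted by time $\sigma_j$ in the truthful run, and hence by time $\rho\sigma_j$ in the second run.

If $\tau'(x)\ge\rho\tau(x)$, then in the second run the agents in $J$ have eaten, by time $\rho\tau(x)$, at least
\[
\sum_{j\in J}v\bigl(\rho\tau(x)-\rho\sigma_j\bigr)=\sum_{j\in J}\rho v\bigl(\tau(x)-\sigma_j\bigr)
\]
of $x$. This is at least the amount of $x$ that they eat in the truthful run. When $\tau(x)<T$, that amount is $1$, because $i$ eats only $a$ until time $T$. So $x$ is exhausted by time $\rho\tau(x)$ in the second run. When $x=a$, that amount is $1-\alpha$. So $\tau'(a)\ge\rho T$ implies $\alpha'\le\alpha$.
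\end{proof}

Suppose that $\alpha'>\alpha$. The total speed is $n$, so no object is exhausted before time $1/n$. In the second run, agent $i$ therefore does not start eating $a$ before time $1/n$. Using Claim~\ref{cl:times} and $T\le1$, we obtain
\[
\alpha'\le\rho v\Bigl(\rho T-\frac1n\Bigr)\le vT+\rho v\Bigl(\rho-\frac1\rho-\frac1n\Bigr).
\]
Since $\rho-1/\rho\le2(\rho-1)\le1/n$, this gives $\alpha'\le vT\le\alpha$, a contradiction. The rule is SD-top-strategy-proof.
\end{proof}

For $n\ge8$, Corollary~\ref{cor:open} and Theorem~\ref{thm:near} show that the strictly positive endowments include both an open set of admissible matrices and an open set of inadmissible ones. Outside dispersed markets, admissibility thus depends on the sizes of the shares in a way that Theorem~\ref{thm:main} does not capture. We leave open where that boundary lies, and whether the factor $1+1/(2n)$ can be replaced by a constant greater than one.

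\end{document}
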